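\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}

\begin{document}

\title{The Sample Eigenvalues Reveal the Error of\\ High Dimensional Principal Component Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component scores plots are usually justified by assuming that a few population eigenvalues diverge or are well separated. We replace such assumptions by a quantity that can be computed from the data. The error in the relative positions of the points of an $m$-dimensional scores plot equals an explicit function of the sample eigenvalues, up to a random factor that is bounded above and below in probability. This holds uniformly over all dimensions, all population spectra and all sample sizes $n\ge m+2$, for normal data and for a class of non-normal data that allows clusters. It yields a finite-sample bound for the ratio of sample to population scores, and a necessary and sufficient condition for this ratio to reduce to a common random rescaling. As the sample size grows, the unknown factor can be calibrated, and its worst-case tail is exactly that of the absolute value of a standard normal variable.
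\end{abstract}

\noindent\emph{Keywords:} Data Visualization; High Dimension; Low Sample Size; Principal Component Analysis; Sample Eigenvalue.

\section{Introduction}

Anyone who looks at a principal component scores plot must decide how far to believe it. Table~\ref{tab} shows two artificial lists of sample eigenvalues, each for $n=5$ high dimensional observations. In list (A) the first component explains 22\% of the variance, hardly more than any other component. In list (B) it explains 60\%, which looks more convincing. The last column points the other way. It measures how unequal the gaps between the first eigenvalue and the other four are, and it is small in (A) and large in (B). We shall see that this number has the same order of magnitude as the actual error in the relative positions of the first scores, whatever the dimension and the population eigenvalues may be.

\begin{table}[h]
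\centering
\begin{tabular}{llcc}
 & Sample eigenvalues & Variance explained & $\heps_1$\\ \hline
(A) & 110, 100.2, 100.1, 99.9, 99.8 & 22\% & 0.016\\
(B) & 60, 37, 1, 1, 1 & 60\% & 0.44
\end{tabular}
\caption{Two summaries of the first principal component. The statistic $\heps_1$ is defined in \eqref{stat}.}\label{tab}
\end{table}

One mathematical approach to scores plots lets the dimension $d$ grow with $n$ fixed \citep{hall,jm}. For normal data whose $m$ leading eigenvalues have distinct orders, all larger than $d$, Theorem~1 of \citet{shen} states that the ratio of sample to population scores tends to a random factor shared by all observations. When these eigenvalues have order $d$, the sample scores become a scaled and rotated version of the population scores \citep{ht,jla,jung}. \citet{iya} treat the first component under the weaker condition that the square of its eigenvalue dominates the sum of squares of the others. For large $n$, \citet{fyz} give non-asymptotic expansions and confidence regions under a lower bound on the signal-to-noise ratio. When $d/n$ converges, \citet{lzw} find the limiting correlation between sample and population scores, and \citet{dl} estimate it from the sample eigenvalues, for spikes that are known to be distant from the rest of the spectrum. For principal directions, as opposed to scores, \citet{bern} identify the estimable part of the error when $n$ is fixed and the factors are pervasive. Each of these results assumes that the plotted components are strong in the population, which is what the viewer of the plot would like to find out.

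Here we make no such assumption. Our statistic is essentially that of \citet{dl}, who caution that it does not distinguish distant spikes from other eigenvalues. We prove that it nevertheless gives the order of the error for every spectrum, including ties and pure noise, in every dimension, and for every $n\ge m+2$. The comparison is multiplicative and two-sided, so it remains informative when the error is very small. The ratio theorem of \citet{shen} then becomes a finite-sample inequality with an observable remainder, and we find exactly when the remainder vanishes. Beyond the first component their statement needs a correction, which we supply. Finally, for growing $n$, we obtain confidence bounds for small errors with a sharp constant.

\section{Notation and Assumptions}

Let $X_1,\ldots,X_n$ be independent copies of a $d$-dimensional vector with mean zero and covariance matrix $U\Lambda U^\top$, where $U=[u_1,\ldots,u_d]$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_d\ge0$. If there are ties, any choice of $U$ is allowed. Write
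\[
X_i=\sum_{k=1}^d\lambda_k^{1/2}S_{i,k}u_k ,
\]
so that $S_k=(S_{1,k},\ldots,S_{n,k})^\top$ is the $k$th normalized population score vector. Scores belonging to zero eigenvalues are taken to be independent standard normal. We plot $m<d$ components and suppose that $\lambda_{m+1}>0$, since otherwise there is no noise. Fix $K\ge3$.

\begin{assumption}\label{ass}
The vector $(S_{1,1},\ldots,S_{1,m})$ and the variables $S_{1,m+1},\ldots,S_{1,d}$ are mutually independent, $E(S_{1,k}^4)\le K$ for all $k$, and every combination $\sum_kc_kS_{1,k}$ with $\sum_kc_k^2=1$ has a density bounded by $K$.
\end{assumption}

All normal populations qualify; for them, centring at the sample mean only replaces $n$ by $n-1$. The plotted scores may also be dependent and clustered, as in a normal mixture. The independence of the other scores is more restrictive than the mixing condition of \citet{ht}. Nothing further is assumed about the eigenvalues.

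Let $X=[X_1,\ldots,X_n]$, and let $n^{-1}X^\top X$ have eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_n$, zeros included, with orthonormal eigenvectors $\hat v_1,\ldots,\hat v_n$. The $j$th normalized sample score vector is $\hat S_j=(\hat S_{1,j},\ldots,\hat S_{n,j})^\top=n^{1/2}\hat v_j$. The rows of $S=[S_1,\ldots,S_m]$ and $\hat S=[\hat S_1,\ldots,\hat S_m]$ are the points of the population and sample plots. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The error in the relative positions of the points is their root mean square displacement after the best linear change of axes,
\begin{equation}
\eps_m=\min_{B\in\mathbb R^{m\times m}}n^{-1/2}\|\hat S-SB\|_F .
\end{equation}

This error is not observable. For $j\le m<k\le n$, put $r_{jk}=(\hat\lambda_j-\hat\lambda_k)^{-1}$, let $\bar r_j$ be the average of $r_{jk}$ over $k$, and define
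\begin{equation}\label{stat}
\hat w_{jk}=\frac{(r_{jk}-\bar r_j)^2}{\sum_{l=m+1}^nr_{jl}^2},\qquad
\heps_m=\Big(\sum_{j=1}^m\sum_{k=m+1}^n\hat w_{jk}\Big)^{1/2}.
\end{equation}
If $\hat\lambda_j=\hat\lambda_{m+1}$, put $\hat w_{jk}=1/(n-m)$ instead. In the regime of \citet{dl}, $1-\sum_k\hat w_{jk}$ is asymptotically equivalent to their estimator of the squared correlation between $\hat S_j$ and $S_j$. Throughout, $C$ and $c$ denote positive constants that depend only on $m$ and $K$ and may change between occurrences.

\section{Error Properties of Principal Component Scores}

Section~\ref{sec:fin} contains the main theorem. Sections~\ref{sec:low} and~\ref{sec:grow} treat fixed and growing sample sizes. All proofs are in the Appendix.

\subsection{Finite Sample Analysis}\label{sec:fin}

\begin{theorem}\label{th1}
Under Assumption~\ref{ass}, for every $n\ge m+2$, every dimension, every population spectrum and every $t\ge1$,
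\begin{equation}
\pr\big(t^{-1}\heps_m\le\eps_m\le t\,\heps_m\big)\ge1-Ct^{-c}.
\end{equation}
\end{theorem}

\begin{remark}
Along any sequence of sample sizes and populations, the plot is therefore consistent, in the sense that $\eps_m\to0$ in probability, if and only if $\heps_m\to0$ in probability, and the two rates agree. The number $m$ is just the number of components displayed. The omitted components may include strong ones. Our proof gives poor numerical values of $C$ and $c$; usable constants for large $n$ appear in Theorem~\ref{th3}.
\end{remark}

\begin{remark}
For normal data, each column of the optimal residual $\hat S-SB$ has a uniformly distributed direction, up to sign. The usual bound for spherical caps then shows that, with probability at least $1-p$, no plotted point is displaced by more than $\eps_m\{2\log(2mn/p)\}^{1/2}$.
\end{remark}

The condition on $n$ cannot be weakened by choosing another statistic.

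\begin{proposition}\label{prop}
If $n=m+1$, there is no statistic $\tilde\eps$ for which $\pr(t^{-1}\tilde\eps\le\eps_m\le t\tilde\eps)\to1$ as $t\to\infty$, uniformly over normal populations.
\end{proposition}

\subsection{High Dimension, Low Sample Size Analysis}\label{sec:low}

We turn to ratios of individual scores. Sample score vectors are exactly orthogonal, while population score vectors are not. So let $\tilde S_j$, with entries $\tilde S_{i,j}$, be the residual from the least squares regression of $S_j$ on $S_1,\ldots,S_{j-1}$, and put $R_j=n^{1/2}/|\tilde S_j|$. In particular $\tilde S_1=S_1$. For normal data the $R_j$ are independent and distributed as $(n/\chi^2_{n-j+1})^{1/2}$. Choose signs so that $\hat S_j^\top\tilde S_j\ge0$, breaking any ties at random, and set $\heps_0=0$.

\begin{theorem}\label{th2}
Let Assumption~\ref{ass} hold with $S_{1,1},\ldots,S_{1,m}$ also independent, and let $n\ge m+2$. For all $i\le n$, $j\le m$ and $t\ge1$,
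\begin{equation}\label{ratio}
\pr\bigg\{\bigg|\frac{\hat S_{i,j}}{\tilde S_{i,j}}-R_j\bigg|\le tR_j(\heps_{j-1}+\heps_j)\bigg\}\ge1-Ct^{-c}.
\end{equation}
If $n$, $m$ and $K$ are fixed and $d\to\infty$, the following are equivalent:
\begin{itemize}
\item[(a)] $\hat S_{i,j}/\tilde S_{i,j}-R_j\to0$ in probability for all $i\le n$ and $j\le m$;
\item[(b)] $\heps_j\to0$ in probability for all $j\le m$;
\item[(c)] $\lambda_j^{-2}\sum_{k>j}\lambda_k^2\to0$ for all $j\le m$.
\end{itemize}
\end{theorem}

\begin{remark}
In the spike model of \citet{shen}, $\lambda_{j+1}/\lambda_j\to0$ for $j\le m$ and the remaining eigenvalues have order one. Condition (c) then reads $d^{1/2}/\lambda_m\to0$, in place of their $d/\lambda_m\to0$. For $m=1$, (c) is the sufficient condition used by \citet{iya}.
\end{remark}

\begin{remark}
For $j=1$ and normal data, (a) is the conclusion of \citet{shen}. They state the same conclusion for $j\ge2$, with $S_{i,j}$ in the denominator. By (a), that ratio behaves like $R_j\tilde S_{i,j}/S_{i,j}$, whose absolute value depends on $i$. Thus the limiting plot is sheared as well as rescaled. A point-specific term of this kind was found by \citet{jla} for spikes of order $d$.
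\end{remark}

\subsection{Growing Sample Size Analysis}\label{sec:grow}

Now let $n\to\infty$ with $m$ and $K$ fixed. The dimension and the population may vary arbitrarily with $n$. Let $g_{jk}$ be independent standard normal variables, independent of the data.

\begin{theorem}\label{th3}
Let Assumption~\ref{ass} hold.

(i) Suppose that $\heps_m\to0$ in probability. Then the L\'evy distance between the law of $\eps_m^2/\heps_m^2$ given $S$ and the law of $\heps_m^{-2}\sum_{j,k}\hat w_{jk}g_{jk}^2$ given $X$ tends to zero in probability. If also $\max_{j,k}\hat w_{jk}/\heps_m^2\to0$ in probability, then $\eps_m/\heps_m\to1$ in probability.

(ii) For every $q\ge1.25$ and every positive sequence $\tau_n\to0$,
\begin{equation}
\lim_{n\to\infty}\ \sup\ \pr\big(\eps_m>q\,\heps_m,\ \heps_m\le\tau_n\big)=\pr(\chi_1^2>q^2),
\end{equation}
where the supremum is over all dimensions and all populations that satisfy Assumption~\ref{ass}.
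\end{theorem}

\begin{remark}
An analyst who reports $\eps_m\le1.96\,\heps_m$ whenever $\heps_m\le\tau_n$ makes a false report with limiting probability at most $0.05$, whatever the spectrum, and this normal quantile cannot be lowered. Errors that do not vanish are determined here only up to the factor in Theorem~\ref{th1}. For these, \citet{dl} obtain a consistent estimate under their additional assumptions.
\end{remark}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

After some preliminaries we prove six lemmas, and then the results above. We drop the subscript $m$ from $\eps_m$ and $\heps_m$. The constants in $O(\cdot)$, and the sufficiently small constant $c_0$, depend only on $m$ and $K$. A scalar is subtracted from a vector coordinatewise, and a bar denotes the average of the coordinates.

For nonnegative random variables, write $Y\prec Y'$ if $\pr(Y>tY')\le Ct^{-c}$ for all $t\ge1$. This relation is transitive and is preserved by sums, products and fixed positive powers. For fixed $\beta,\beta'>0$,
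\begin{equation}\label{patch}
1\prec Y+n^{-\beta}\quad\text{and}\quad n^{-\beta'}\prec Y\qquad\text{imply}\qquad1\prec Y,
\end{equation}
because together they give $1\prec Y+Y^{\beta/\beta'}$. If variables $g_k$, with any dependence, have densities bounded by $C$, then for fixed $p_k\ge0$,
\begin{equation}\label{ball}
\textstyle\sum_kp_k\prec\sum_kp_kg_k^2 .
\end{equation}
Indeed, if the left side exceeds $t$ times the right, the indices with $g_k^2<2/t$ carry at least half of the weight, which has probability at most $Ct^{-1/2}$ by Markov's inequality. By the singular value decomposition, the vectors $Z_i=(S_{i,1},\ldots,S_{i,d})^\top$ therefore satisfy $\|M\|_F\prec|MZ_i|$ for fixed $M$. A linear combination of independent variables with densities at most $K$, whose coefficients form a unit vector, has density at most $2^{1/2}K$ \citep[Theorem~1.2]{rv}. This applies to $e^\top S_k$ when $|e|=1$. Expanding fourth moments shows that $y_k=n^{-1/2}S_k$ satisfies
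\begin{equation}\label{mom}
\mathrm{var}(y_k^\top My_k)\le Cn^{-2}\|M\|_F^2,\qquad E|My_k|^4\le Cn^{-2}\|M\|_F^4 .
\end{equation}

Write
\[
G=X^\top X=A+W,\qquad A=\sum_{j\le m}\lambda_jS_jS_j^\top,\qquad W=\sum_{k>m}\lambda_kS_kS_k^\top .
\]
The eigenvalues of $G$ are $\ell_k=n\hat\lambda_k$. Let $\alpha_1\ge\cdots\ge\alpha_m$ be the leading eigenvalues of $A$, with orthonormal eigenvectors $e_1,\ldots,e_m$. If $\sigma$ is the least eigenvalue of $S^\top S/n$, then $n\lambda_m\sigma\le\alpha_m\le\lambda_m|S_m|^2$ and $|1-\sigma|\le\|S^\top S/n-I\|_F\prec n^{-1/2}$. For any $p$ vectors $x_l$ and any unit vector $w$,
\begin{equation}\label{dist}
\textstyle|\sum_lw_lx_l|\ge p^{-1/2}\min_l\mathrm{dist}(x_l,\mathrm{span}\{x_{l'}:l'\ne l\}).
\end{equation}
Applying this and the density bound to the first $m$ rows of $S$ gives $n^{-1}\prec\sigma$. So $1\prec\sigma$ by \eqref{patch}, and
\begin{equation}\label{label}
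(n\lambda_m/\alpha_m-1)_+\prec n^{-1/2},\qquad\alpha_m\prec n\lambda_m .
\end{equation}

Let $P$ and $\hat P$ project onto the spans of $e_1,\ldots,e_m$ and of $\hat v_1,\ldots,\hat v_m$, with complements $P^\perp$ and $\hat P^\perp$. Then
\[
\eps=\|P^\perp\hat P\|_F=\|\hat P^\perp P\|_F=2^{-1/2}\|P-\hat P\|_F\ge\|P-\hat P\| .
\]
For $x>\ell_{m+1}$ let $D(x)=|r-\bar r|/|r|$, where $r_k=(x-\ell_k)^{-1}$ for $k>m$, and let $D(\ell_{m+1})=1$. Thus $\heps\ge D(\ell_m)$. The function $D$ is nonincreasing, since the logarithmic derivative of $1-D^2$ is $2\sum r_k^3/\sum r_k^2-2\sum r_k^2/\sum r_k\ge0$.

Put $Q=P^\perp+n^{1/2}P$ and $\|M\|_*=n^{-1/2}\|QMQ\|_F$. This is a Hilbert norm, and
\begin{equation}\label{star}
\|M\|_F\le\|QM\|_F\le n^{1/2}\|M\|_*,\qquad\|MP\|_F\le\|M\|_*,\qquad\|PMP\|_F\le n^{-1/2}\|M\|_* .
\end{equation}
For a level $\alpha>n\lambda_{m+1}$ and $k>m$, define
\[
a_k=\frac{n\lambda_k}{\alpha-n\lambda_k},\qquad b_k=n^{-1/2}a_k,\qquad\delta(\alpha)^2=\sum_{k>m}b_k^2,\qquad L=\sum_{k>m}a_k\pi(y_k),
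\]
where $\pi(y)=yy^\top-n^{-1}|y|^2I$. Both $\delta(\alpha)$ and $\alpha\delta(\alpha)$ decrease in $\alpha$. Put $\delta(\alpha)=\infty$ for $\alpha\le n\lambda_{m+1}$. Finally, let
\[
H=\alpha(xI-W)^{-1},\qquad T=H-I,
\]
where $x>\|W\|$ is the unique number for which $\tr H=n$.

Lemmas~\ref{l1}--\ref{l4} hold for any fixed positive semidefinite $A$ of rank $m$, and hence conditionally on $S$. The first is the main step. Its proof uses the moving barrier of \citet{bss} and \citet{sv}; a related martingale argument for ridge regression is due to \citet{cm}.

\begin{lemma}\label{l1}
With $\delta=\delta(\alpha)$, we have $E\|L\|_*^2\le C\delta^2$ and $E\min(1,\|T-L\|_*)\le C\delta^2$.
\end{lemma}

\begin{proof}
The $\pi(y_k)$ are independent and centred. Since $\|Q\|_F^2\le(m+1)n$, \eqref{mom} gives $E\|Q\pi(y_k)Q\|_F^2\le C$, and the first bound follows.

For the second, add the nonzero terms of $W$ one at a time, each time moving $x$ so that $\tr H=n$. Initially $H=I$. Consider a step from $H$ to $H'$, omit its index $k$, and condition on the past. The point $x$ increases by $s\alpha$ for some $s\ge0$. With $H_s=H(I+sH)^{-1}$, the Sherman--Morrison formula gives
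\[
H'=H_s+\gamma H_syy^\top H_s,\qquad1/\gamma=1/a+1-y^\top H_sy .
\]
Since $H-H_s=sHH_s$, equality of traces gives $s\,\tr(HH_s)=\gamma|H_sy|^2$. Hence
\[
H'-H=\gamma\Psi_s,\qquad\Psi_s=H_syy^\top H_s-|H_sy|^2\frac{HH_s}{\tr(HH_s)} .
\]
The matrix $\Psi_0$ has conditional mean zero.

Suppose that the current $T=H-I$ has $\|T\|_*\le1$. Then $\|QH\|_F^2\le Cn$ and $\tr H^2=n+\|T\|_F^2\in[n,2n]$. By \eqref{mom}, the variable
\[
\rho=1+|QHy|^2+n^{1/2}|y^\top Hy-1|
\]
has $E\rho^2\le C$. Also $\|Q\Psi_0Q\|_F\le C\rho$. Call the step good if $b\rho\le c_0$, which fails with probability at most $Cb^2$.

In a good step, $1/\gamma\ge(1-b\rho)/a$, so $0<\gamma\le2a$. Concavity gives $\tr H_s\le n/(1+s)$, so $ns/(1+s)\le\gamma|H_sy|^2\le2a\rho$, and thus $s\le4b\rho n^{-1/2}$. Therefore
\[
|1/\gamma-1/a|\le\rho n^{-1/2}+s|Hy|^2\le2\rho n^{-1/2},\qquad|\gamma-a|\le4ab\rho .
\]
Next, $|Q(H-H_s)y|\le s\|QH\|_F|Hy|\le Cb\rho^{3/2}$, which controls the change in the first term of $\Psi_s$. The second terms of $\Psi_s$ and $\Psi_0$ differ by $|Hy|^2HMH/\tr H^2$, where $\|M\|\le Cs\|H\|\le Cb\rho$. So $\|Q(\Psi_s-\Psi_0)Q\|_F\le Cb\rho^2$, and in a good step
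\begin{equation}\label{step}
\|H'-H-a\Psi_0\|_*\le Cb^2\rho^2 .
\end{equation}
We also have $E|QTy|^4\le C\|T\|_*^4$ and
\[
\Big\|Q\Big(\frac{H^2}{\tr H^2}-\frac In\Big)Q\Big\|_F\le\frac{2\|QTQ\|_F+\|QT\|_F^2}{n}+\frac{\|Q\|_F^2\|T\|_F^2}{n^2}\le C\|T\|_* .
\]
Comparing $\Psi_0$ and $\pi(y)$ term by term, the Cauchy--Schwarz inequality yields
\begin{equation}\label{mart}
E\|a\{\Psi_0-\pi(y)\}\|_*^2\le Cb^2\|T\|_*^2 .
\end{equation}

Call a step active if every earlier step was good and ended with $\|T\|_*\le1$. This depends only on the past. Let $\mathcal M$ be the largest $\|\cdot\|_*$-norm of a partial sum of $a\Psi_0$ over active steps, and let $\mathcal R$ be the sum of the right side of \eqref{step} over active steps. Then $E\mathcal R\le C\delta^2$, and $E\mathcal M^2\le C\delta^2$ by Doob's inequality. Before every active step, and after every active good step, $\|T\|_*\le\mathcal M+\mathcal R$. Hence all steps are active and good, except on an event of probability at most $C\delta^2$. Off that event, the final $T-L$ is within $\mathcal R$ of the sum of $a\{\Psi_0-\pi(y)\}$ over active steps. This sum is a martingale, and by \eqref{mart} its mean squared norm is at most $C\delta^2E\min\{1,(\mathcal M+\mathcal R)^2\}\le C\delta^4$.
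\end{proof}

\begin{lemma}\label{l2}
Let $\delta=\delta(\alpha)$, let $e$ be a fixed unit vector in the range of $P$, and let $\sv_i(L)$ be the decreasingly ordered singular values of $L$. With finite sequences extended by zeros,
\begin{align}
\big|n^{-1/2}\|L\|_F-\delta\big|&\prec\delta n^{-1/2},\label{Lf}\\
\textstyle\big||P^\perp Le|^2-\sum_kb_k^2(e^\top S_k)^2\big|&\prec\delta^2n^{-1/2},\label{Le}\\
\textstyle\sup_i|n^{-1/2}\sv_i(L)-b_{m+i}|&\prec\delta n^{-1/10},\label{Ls}\\
\delta&\prec|P^\perp Le| .\label{Ll}
\end{align}
\end{lemma}

\begin{proof}
Expand $n^{-1}\|L\|_F^2=\|\sum b_k\pi(y_k)\|_F^2$. By \eqref{mom}, $\|\pi(y_k)\|_F^2=(1-1/n)|y_k|^4$ is within $Cn^{-1/2}$ of one in $L^1$. The inner products $y_k^\top\pi(y_l)y_k$, $k<l$, are centred and uncorrelated, with variances at most $Cn^{-2}$. This proves \eqref{Lf}.

Similarly, $P^\perp Le=\sum b_k(e^\top S_k)P^\perp y_k$. The vectors $(e^\top S_k)P^\perp y_k$ are independent and centred, with covariance matrices at most $CI/n$. So their inner products are uncorrelated, with variances at most $C/n$. Their squared lengths are within $Cn^{-1/2}$ of $(e^\top S_k)^2$ in $L^1$. This proves \eqref{Le}.

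At most $n^{1/4}$ indices have $b_k>\delta n^{-1/8}$. The matrix $Y$ with the corresponding columns $y_k$ has $E\|Y^\top Y-I\|_F^2\le Cn^{-1/2}$. For the sum over these indices, the ordered eigenvalues of $\sum b_ky_ky_k^\top$ are thus within $\delta\|Y^\top Y-I\|\prec\delta n^{-1/4}$ of the $b_k$, and $n^{-1}\sum b_k|y_k|^2\prec\delta n^{-3/4}$. For the other indices we use Theorem~I of \citet{tropp}: independent centred symmetric $n\times n$ matrices satisfy
\[
\textstyle E\|\sum M_k\|\le C(\log n)\big\{\|\sum EM_k^2\|+E\max\|M_k\|^2\big\}^{1/2}.
\]
For $M_k=b_k\pi(y_k)$, the first term in braces is at most $C\delta^2/n$. The second is at most $2\delta^2n^{-1/4}+2\sum b_k^2\,\mathrm{var}(|y_k|^2)\le C\delta^2n^{-1/4}$. Weyl's inequality now gives \eqref{Ls}.

By \eqref{ball} and \eqref{Le}, $1\prec|P^\perp Le|/\delta+n^{-1/4}$. Choose $i$ such that the $i$th coordinate of $e$ has absolute value at least $n^{-1/2}$. As $n\ge m+2$, there is a unit vector $f$ with $Pf=0$ and $i$th coordinate zero. Given the other observations,
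\[
\textstyle f^\top Le=n^{-1/2}\sum_kb_k(f^\top S_k)(e^\top S_k)
\]
is an affine function of $(S_{i,k})_{k>m}$, whose coefficient vector has length at least $n^{-1}\{\sum b_k^2(f^\top S_k)^2\}^{1/2}$. The density bound and \eqref{ball} give $\delta/n\prec|P^\perp Le|$. Now \eqref{patch} proves \eqref{Ll}.
\end{proof}

\begin{lemma}\label{l3}
Suppose that $\|T\|_*\le\eta$, where $0<\eta\le c_0$, and put $s_0=4\eta n^{-1/2}$. If $\alpha_j\le\alpha$ then $\ell_j\le x+s_0\alpha$, and if $\alpha_j\ge\alpha$ then $\ell_j\ge x-s_0\alpha$. For $|s|\le s_0$, the vectors with coordinates
\[
h_k=\frac{\alpha}{x-\ell_k},\qquad r_k=\frac{(1+s)\alpha}{x+s\alpha-\ell_k}\qquad(k>m)
\]
satisfy $0<h_k\le2n^{1/2}$, $r_k>0$ and $|r-h|\le C\eta|h-1|$.
\end{lemma}

\begin{proof}
As $\ell_{m+1}\le\|W\|$, we have $0<h_k\le\|H\|\le2n^{1/2}$ and $\|sH\|\le8\eta$. The last claims follow from $r_k=(1+s)h_k/(1+sh_k)$, that is, $r_k-1=(h_k-1)/(1+sh_k)$. The point $x'=x+s\alpha$ exceeds $\|W\|$, and
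\[
(1+s)\alpha(x'I-W)^{-1}-I=T(I+sH)^{-1}=\frac{T-sT(I+sH)^{-1}T}{1+s}.
\]
By \eqref{star}, the compression of this matrix to the range of $P$ has norm at most $s_0/2$. Hence the $j$th eigenvalue of $A^{1/2}(x'I-W)^{-1}A^{1/2}$ lies between the two numbers $(\alpha_j/\alpha)(1\pm s_0/2)/(1+s)$. By Sylvester's law of inertia, it exceeds one exactly when $\ell_j>x'$. Take $s=\pm s_0$.
\end{proof}

From now on $\delta=\delta(\alpha_m)$ and $\delta_0=\min(1,\delta)$. For $1\le j\le m$, a subscript $j$ on $\delta$, $x$, $H$, $T$ or $L$ refers to the level $\alpha_j$.

\begin{lemma}\label{l4}
If $\delta\le1$, then
\begin{equation}\label{exp1}
\textstyle\big|\eps-(\sum_j|P^\perp L_je_j|^2)^{1/2}\big|\prec\delta^2 .
\end{equation}
Moreover, if $\hat w_{j(i)}$ is the $i$th largest of the $\hat w_{jk}$, extended by zeros, then for each $j\le m$,
\begin{equation}\label{exp2}
\textstyle\big[\sum_i\{\hat w_{j(i)}^{1/2}-n^{-1/2}\sv_i(L_j)\}^2\big]^{1/2}\prec\delta^2+\delta n^{-1/2}.
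\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l1} there is $\xi\ge1$, with $\xi\prec1$, such that $\|L_j\|_*\le\xi\delta_j$ and $\min(1,\|T_j-L_j\|_*)\le\xi\delta_j^2$ for all $j$. Put $\eta_j=2\xi\delta_j$, $\eta=\eta_m$ and $\theta=\eta^2+\eta n^{-1/2}$. We bound the two left sides by $C\eta^2$ and $C\theta$. Both are at most $C(1+\eta)$, so we may assume that $\eta\le c_0$. Then $\|T_j\|_*\le\eta_j$ and $\|T_j-L_j\|_*\le\eta^2$.

Let $\hat H_j=\sum_{k>m}\alpha_j(x_j-\ell_k)^{-1}\hat v_k\hat v_k^\top$. Then $\|\hat H_j\|\le2n^{1/2}$ and
\begin{equation}\label{red}
\hat H_j(x_jI-G)=\alpha_j\hat P^\perp .
\end{equation}
By \eqref{star} there is $f_j$ in the range of $P$ with $PH_jf_j=e_j$ and $|f_j-e_j|\le2\eta_jn^{-1/2}$. It satisfies
\[
H_jf_j=e_j+P^\perp T_jf_j,\qquad(x_jI-G)H_jf_j=\alpha_j(f_j-e_j).
\]
So \eqref{red} gives
\[
|\hat P^\perp e_j+\hat P^\perp P^\perp T_jf_j|=|\hat H_j\hat P^\perp(f_j-e_j)|\le4\eta_j\min(1,\eps).
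\]
It follows first that $|\hat P^\perp e_j|\le C\eta_j$, so that $\eps=(\sum_j|\hat P^\perp e_j|^2)^{1/2}\le C\eta$. Using this and $\|P-\hat P\|\le\eps$ in the same inequality gives $\hat P^\perp e_j=-P^\perp L_je_j+O(\eta^2)$. This proves \eqref{exp1}.

Multiplying \eqref{red} on the right by $H_j\hat P^\perp/\alpha_j$ gives
\[
\hat H_j-\hat P^\perp H_j\hat P^\perp=\hat H_j\sum_{l\le m}\frac{\alpha_l}{\alpha_j}(\hat P^\perp e_l)(\hat P^\perp H_je_l)^\top .
\]
Here $\alpha_l\eta_l\le\alpha_m\eta\le\alpha_j\eta$ and $|\hat P^\perp H_je_l|\le C\eta$, so the right side has Frobenius norm at most $Cn^{1/2}\eta^2$. Also $\|T_j\hat P\|_F\le\|T_jP\|_F+\eps\|T_j\|_F\le Cn^{1/2}\theta$. Hence
\begin{equation}\label{close}
\|\hat H_j-\hat P^\perp-L_j\|_F\le Cn^{1/2}\theta .
\end{equation}
By Lemma~\ref{l3} at the level $\alpha_j$, $\ell_j=x_j+s\alpha_j$ for some $|s|\le s_0$. For this $s$, the vector $r$ of that lemma is proportional to $(r_{jk})_k$. The eigenvalues of $\hat H_j-\hat P^\perp$ are the $h_k-1$ and $m$ zeros. Since $\tr L_j=0$, \eqref{close} gives $|\bar h-1|\le C\theta$ and $|h-1|\le Cn^{1/2}\eta$. Thus $|r-h|\le Cn^{1/2}\eta^2$ and $n^{1/2}/|r|=1+O(\eta+1/n)$, so that
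\[
(r-\bar r)/|r|=n^{-1/2}(h-1)+O(\theta)
\]
in Euclidean norm. The absolute coordinates on the left are the $\hat w_{jk}^{1/2}$. Mirsky's inequality for singular values, applied to \eqref{close}, proves \eqref{exp2}.
\end{proof}

It remains to show that $\heps$ cannot be misleadingly small. The next lemma handles small $n$, using the minor argument for eigenvalue gaps of \citet{ntv}. The one after it handles large $n$ when the $m$th component is not separated from the others.

\begin{lemma}\label{l5}
We have $n^{-3/2}\delta_0\prec\heps$.
\end{lemma}

\begin{proof}
Put $\omega^2=\sum_{k>m}\lambda_k^2$. Treating the cases $\alpha_m\ge2n\omega$ and $\alpha_m<2n\omega$ separately for the upper bound, we find
\begin{equation}\label{omega}
\min(1,n^{1/2}\omega/\alpha_m)\le\delta_0\le3n\omega/(\alpha_m+n\omega).
\end{equation}
The two extreme reciprocal gaps give $D(\ell_m)\ge(2n)^{-1/2}(\ell_{m+1}-\ell_n)/(\ell_m-\ell_n)$. Since $EW$ is a multiple of $I$, we have $\ell_m-\ell_n\le\alpha_m+2\|W-EW\|_F\prec\alpha_m+n\omega$. It therefore suffices to prove $\omega\prec\ell_{m+1}-\ell_n$.

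Let $G_0$ be the leading $(m+2)\times(m+2)$ block of $G$; its entries are $Z_i^\top\Lambda Z_l$. Let $v$ be a unit eigenvector for its least eigenvalue $\mu$. For $i\le m+2$, delete row and column $i$, and let $w$ be a unit eigenvector for the least eigenvalue $\mu'$ of the remaining matrix. Interlacing gives $\ell_n\le\mu\le\mu'\le\ell_{m+1}$. Take the inner product of $w$ with the undeleted rows of $G_0v=\mu v$. This yields
\[
\textstyle|v_i|\,|Z_i^\top\beta_i|\le\mu'-\mu\le\ell_{m+1}-\ell_n,\qquad\beta_i=\sum_{l\ne i}w_l\Lambda Z_l .
\]
As $\beta_i$ is independent of $Z_i$, we have $|\beta_i|\prec|Z_i^\top\beta_i|$. The distance from $\Lambda Z_l$ to the span of the other $m$ vectors in the sum is $|\Pi\Lambda Z_l|$, where $\Pi$ is an orthogonal projection of corank at most $m$, independent of $Z_l$. By the Eckart--Young theorem, $\|\Pi\Lambda\|_F\ge\omega$. So \eqref{ball} and \eqref{dist} give $\omega\prec|\beta_i|$. This holds for each of the $m+2$ indices $i$, and one of them has $|v_i|\ge(m+2)^{-1/2}$.
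\end{proof}

\begin{lemma}\label{l6}
Uniformly in $\tau\in(0,1]$, we have $\tau\,1\{\delta>\tau\}\prec\heps+\tau^2+n^{-1/10}$.
\end{lemma}

\begin{proof}
Use the level $\alpha$ at which $\delta(\alpha)=\tau$, and work on the event $\delta>\tau$, where $\alpha_m<\alpha$. By \eqref{label} and Lemmas~\ref{l1} and~\ref{l2}, there is $\xi\ge1$, with $\xi\prec1$, such that
\begin{gather*}
\|L\|_*\le\xi\tau,\qquad\min(1,\|T-L\|_*)\le\xi\tau^2,\qquad n\lambda_m/\alpha_m\le1+\xi n^{-1/2},\\
\big|n^{-1/2}\|L\|_F-\tau\big|\le\xi\tau n^{-1/2},\qquad n^{-1/2}\|L\|\le b_{m+1}+\xi\tau n^{-1/10}.
\end{gather*}
We may assume that $\xi\tau\le c_0$ and $\xi n^{-1/10}\le c_0\tau$, since otherwise $\tau\le C\xi(\tau^2+n^{-1/10})$. Put $F=n^{1/2}\tau$ and $\eta=2\xi\tau$. Then
\[
F\ge\xi/c_0,\qquad\|T\|_*\le\eta,\qquad F/2\le\|T\|_F\le2F,\qquad\|T\|\le a_{m+1}+2c_0F .
\]

Let $\nu_1\ge\cdots\ge\nu_n>-1$ be the eigenvalues of $T$; they sum to zero. Take $h$ and $r$ from Lemma~\ref{l3}, with $s=s_0$. Interlacing gives $\nu_k\le h_k-1\le\nu_{k-m}$. By telescoping, the vector $h-1$, preceded by $m$ zeros, is within $3m\|T\|$ of $\nu$ in the sum of absolute differences. Hence
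\begin{equation}\label{inter}
|h-1|\le CF,\qquad\bar h\le C,\qquad|h-\bar h|\ge F/2-6m\|T\| .
\end{equation}
Lemma~\ref{l3} and the monotonicity of $D$ give
\[
\heps\ge D(x+s_0\alpha)=|r-\bar r|/|r|\ge cn^{-1/2}|h-\bar h|-C\xi\tau^2 .
\]
It is thus enough to show that $|h-\bar h|\ge cF/\xi$. If $\|T\|\le F/(24m)$, this follows from \eqref{inter}.

Otherwise, for small $c_0$, we have $\nu_1=\|T\|>F/(24m)>1$ and $a_{m+1}\ge F/(48m)$. Since $\alpha=n\lambda_{m+1}(1+1/a_{m+1})$ and $\lambda_{m+1}\le\lambda_m$,
\[
\beta=\alpha/\alpha_m\le(1+1/a_{m+1})(1+\xi n^{-1/2})\le1+C\xi/F .
\]
Let $w$ be a unit eigenvector of $T$ for $\nu_1$. Consider the vectors $v=Hf+\kappa w$, with $f$ in the range of $P$ and $\kappa$ real. As $|Tf|\le\eta|f|$ and $|Pw|\le\eta/\nu_1$, we have $|v|^2\ge(|f|^2+\kappa^2)/2$. In particular these vectors form a space of dimension $m+1$. The matrix $A-\alpha_mP$ is positive semidefinite, and $|Pv|^2/\beta\ge2f^\top v-\beta|f|^2$. Therefore
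\[
\frac{v^\top(xI-G)v}{\alpha}\le v^\top H^{-1}v-\frac{|Pv|^2}{\beta}
\le\beta|f|^2-f^\top Hf+\frac{\kappa^2}{1+\nu_1}\le\frac{C\xi}{F}|v|^2,
\]
where the last step uses $\|PTP\|\le\eta n^{-1/2}$. The Courant--Fischer theorem gives $h_{m+1}\ge cF/\xi$. Since $\bar h\le C$ and $F/\xi\ge1/c_0$, the required bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We prove that
\begin{equation}\label{all}
\eps\prec\delta_0,\qquad\heps\prec\delta_0,\qquad\delta_0\prec\eps,\qquad\delta_0\prec\heps,
\end{equation}
from which the theorem follows by transitivity. The first two relations follow from Lemmas~\ref{l1} and~\ref{l4} when $\delta\le1$, and from $\eps,\heps\le m^{1/2}$ otherwise. For the other two, fix $t\ge1$ and put $\tau=1/(2t)$. The inequalities involving $t$ below hold outside an event of probability at most $Ct^{-c}$.

Choose $\kappa\ge0$, depending on $S$, so that $\delta(\alpha_m+\kappa)$ equals $\delta'=\min(\delta,\tau)$. Let $\hat P'$ be a leading rank $m$ eigenprojection of $G+\kappa P$, with $\hat P'=\hat P$ if $\kappa=0$. Adding the inequalities $\tr\{(\hat P-\hat P')G\}\ge0$ and $\tr\{(\hat P'-\hat P)(G+\kappa P)\}\ge0$ shows that $\tr(\hat P'P)\ge\tr(\hat PP)$. So replacing $A$ by $A+\kappa P$ does not increase $\eps$. By \eqref{Ll} and \eqref{exp1} for $A+\kappa P$, we get $\delta'\le t(\eps+\delta'^2)\le t\eps+\delta'/2$. Since $\delta'\ge\tau\delta_0$, this gives $\delta_0\le4t^2\eps$, which is the third relation.

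On the event $\delta\le1$, \eqref{Lf} and \eqref{exp2} give $\delta\prec\heps+\delta^2+\delta n^{-1/2}$. Lemma~\ref{l5} and \eqref{patch}, with $Y=(\heps+\delta^2)/\delta$, improve this to $\delta\prec\heps+\delta^2$. So $\delta\le2t\heps$ when $\delta\le\tau$. When $\delta>\tau$, Lemmas~\ref{l6} and~\ref{l5} give
\[
\heps\ge\tau^2-n^{-1/10},\qquad\heps\ge2\tau^2n^{-3/2}.
\]
Use the first bound if $n^{-1/10}\le\tau^2/2$ and the second otherwise. In both cases $\heps\ge(\tau^2/2)^{16}\ge(8t^2)^{-16}\delta_0$. This is the fourth relation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Draw $U$ uniformly from the orthogonal group. The law of $X$ given $G$ is then the same for all eigenvalues. Let $p\to\infty$, put $\Gamma=p^{-1/2}(G-pI)$, and consider two normal models with a common dimension $d\ge p$.

In the first, $p$ eigenvalues equal one and the rest vanish. By the Wishart density formula and Scheff\'e's lemma, $\Gamma$ converges in total variation to an orthogonally invariant normal law with positive density on the symmetric matrices. Since $p^{-1/2}A\to0$ in probability, $\Gamma$ is asymptotically independent of $S$. So $\eps$ converges in law to the sine of the angle between two independent uniform directions, which is almost surely positive.

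In the second, $m$ eigenvalues equal $p^{1/2}$ and the rest equal $(p+p^{1/2}\kappa)/(d-m)$, where $\kappa$ is uniform on $(0,1)$. Then $G=p^{1/2}SS^\top+(p+p^{1/2}\kappa)\Omega$, where $\Omega$ is independent of $(S,\kappa)$ and tends to $I$ in probability as $d\to\infty$. Because $n=m+1$, the orthogonally invariant matrix $SS^\top+\kappa I$ has eigenvalues with a joint density, and hence has a density itself. For fixed $p$, as $d\to\infty$, $\eps\to0$ in probability and $\Gamma$ converges to this law in total variation. Indeed, given $\Omega$, the law of $\Omega^{-1/2}S$ approaches that of $S$ in total variation, and congruence by $\Omega^{1/2}\to I$ changes an absolutely continuous law by a vanishing amount.

If $d$ grows fast enough with $p$, the second model is therefore contiguous to the first and has $\eps\to0$ in probability. A statistic as in the proposition would satisfy $\pr(\tilde\eps\le\tau_p)\to1$ in the second model, for some $\tau_p\to0$, while the same probability would tend to zero in the first. This contradicts contiguity.
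\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Theorem~\ref{th1} applies with any $j\le m$ in place of $m$. Let $P_j$ and $\hat P_j$ be the corresponding projections, with $P_0=\hat P_0=0$ and $\eps_0=0$, and put $\tilde v_j=\tilde S_j/|\tilde S_j|$. Since $\tilde v_j\tilde v_j^\top=P_j-P_{j-1}$ and $\hat v_j\hat v_j^\top=\hat P_j-\hat P_{j-1}$, we have $|\hat v_j-\tilde v_j|\le2^{1/2}(\eps_{j-1}+\eps_j)$. The coordinates of $\hat v_j-\tilde v_j$ are exchangeable, so each carries an expected fraction at most $1/n$ of the squared length. Hence
\[
|\hat S_{i,j}-R_j\tilde S_{i,j}|\prec|\hat v_j-\tilde v_j|\prec\heps_{j-1}+\heps_j .
\]
As $|\tilde S_j|\le|S_j|$, we have $1\prec R_j$. Given $S_1,\ldots,S_{j-1}$, the variable $\tilde S_{i,j}$ is a linear combination of the entries of $S_j$, with squared coefficients summing to $(I-P_{j-1})_{ii}$. For $j=1$ this equals one. For $j>1$ it equals $\{1+z^\top(M^\top M)^{-1}z\}^{-1}$, where $z^\top$ is row $i$ of $[S_1,\ldots,S_{j-1}]$ and $M$ consists of the other rows. Here $|z|\prec1$, and $\|(M^\top M)^{-1}\|\prec1$ by \eqref{dist}. The density bound thus gives $1\prec|\tilde S_{i,j}|$, and \eqref{ratio} follows.

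Now fix $n$. The variables $R_j\le n^{1/2}/|\tilde S_{i,j}|$ and $\tilde S_{i,j}$ are bounded in probability. So (b) implies (a) by \eqref{ratio}. Conversely, (a) gives $\hat S_j-R_j\tilde S_j\to0$ in probability for all $j\le m$. Then $\eps_j\to0$, and (b) follows from Theorem~\ref{th1}. The equivalence of (b) and (c) follows from \eqref{label}, \eqref{omega} and \eqref{all}, with $j$ in place of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For positive $\tau_n\to0$, let $\mathcal E_n$ be the event that $\delta\le\tau_n^{1/2}$ and $\max_iP_{ii}\le n^{-1/4}$. It depends only on $S$. The fourth moment bound gives $\max_iP_{ii}\le\max_i\sum_{j\le m}S_{i,j}^2/(n\sigma)\prec n^{-1/2}$. With \eqref{all}, this shows that $\pr(\{\heps\le\tau_n\}\setminus\mathcal E_n)\to0$ uniformly over populations.

Condition on a value of $S$ in $\mathcal E_n$. All the limits that follow are uniform in this value and in the population. Let $p_{jk}$ be the value of $b_k^2$ at the level $\alpha_j$, divided by $\sum_l\delta_l^2$. These weights sum to one, and $p_{j,m+i}\le1/i$. Since $\sum_l\delta_l^2\ge\delta^2$, Lemmas~\ref{l2} and~\ref{l4} give $\heps^2/\sum_l\delta_l^2=1+o_p(1)$ and
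\begin{equation}\label{wts}
\frac{\eps^2}{\heps^2}=\sum_{j,k}p_{jk}(e_j^\top S_k)^2+o_p(1),\qquad
\sup_{j,i}\Big|\frac{\hat w_{j(i)}}{\heps^2}-p_{j,m+i}\Big|=o_p(1).
\end{equation}
For fixed $J$, the variables $e_j^\top S_k$ with $m<k\le m+J$ converge jointly to independent standard normal variables. This is Lyapunov's theorem, since $\sum_iP_{ii}^2\le mn^{-1/4}$. The terms with $k>m+J$ contribute the same mean to the sum in \eqref{wts} as to $V=\sum p_{jk}g_{jk}^2$, and a variance of at most $C/J$ to each. Letting $n$ and then $J$ grow shows that the L\'evy distance between the laws of $\eps^2/\heps^2$ and $V$ tends to zero.

If two sets of nonnegative weights each sum to one, the difference of the corresponding sums of $g_{jk}^2$ has mean zero, and variance at most four times the largest difference of weights. So the second part of \eqref{wts} allows us to replace $p_{jk}$ by $\hat w_{jk}/\heps^2$. Under the hypothesis of (i), we can choose $\tau_n$ so that $\pr(\heps\le\tau_n)\to1$. This proves the first claim in (i). The second follows because the conditional variance of $\heps^{-2}\sum\hat w_{jk}g_{jk}^2$ is at most $2\max\hat w_{jk}/\heps^2$.

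\citet{sb} proved that a nonnegative quadratic form $V$ in centred normal variables, with $EV=1$, satisfies $\pr(V\ge z)\le\pr(\chi_1^2\ge z)$ for all $z\ge1.54$. As $q^2>1.54$, the upper bound in (ii) follows. For the lower bound, take normal data with $d=m+1$. Let $\lambda_m/\lambda_{m+1}$ grow so fast that $\pr(\heps\le\tau_n)\to1$, and let $\lambda_{m-1}/\lambda_m\to\infty$ if $m>1$. For $j<m$ we have $\delta_j/\delta\le\alpha_m/\alpha_j\le\alpha_m/(n\lambda_j\sigma)\to0$ in probability. Hence $p_{m,m+1}\to1$, and $\eps^2/\heps^2$ converges in law to $\chi_1^2$.
\end{proof}

\end{document}
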